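\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Zn}{\bm Z^{(n)}}
\newcommand{\Ln}{\mathcal L_n}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\D}{\,\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Bayesian prediction in product feature allocation models\\ with unknown hyperparameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs-type feature models give the predictive distribution of the number of unseen features in closed form, provided that their two hyperparameters are known and the model is correct. We remove both requirements in large samples. For a broad class of priors on the hyperparameters, the predictive law of the entire future accumulation curve lies within total variation distance $K_n^{-1/2+o(1)}$ of one explicit law, where $K_n$ is the number of observed features. This holds for populations with power-law or logarithmic growth, even when the features are dependent, and the exponent $1/2$ cannot be improved. Without the rate, the same law applies to many priors that have no product form. For independent features, under a second-order condition, the resulting credible intervals are asymptotically valid prediction intervals, with no upper limit on the horizon. In contrast, intervals obtained by plugging estimates into the known formulas undercover by an explicit amount, whichever estimators are used.
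\end{abstract}

\section{Introduction}

Feature allocation models describe data in which every individual carries a finite set of attributes, such as the species recorded in a forest plot or the variants found in a genome. A basic task is to use $n$ individuals to predict the number $K_m^{(n)}$ of new features that $m$ further individuals will reveal. Masoero et al.\ (2022) addressed it with the three-parameter Indian buffet process (\textsc{ibp}) of Teh and G\"or\"ur (2009), and Camerlenghi et al.\ (2024) with scaled process priors. Ghilotti et al.\ (2025) then treated all the product form, or Gibbs-type, feature models characterized by Battiston et al.\ (2018). Their Theorems 1 and 3 give the law of the next individual and of $K_m^{(n)}$ in closed form. Beraha et al.\ (2025) have since expressed the predictive law of a general point process prior through Palm distributions. They also proved that the law of the new features depends only on $n$ and on the number $K_n$ of observed features precisely for mixed Poisson and mixed binomial priors.

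All of these are exact statements about a given prior. The closed forms for Gibbs-type models presuppose two hyperparameters $(\alpha,\theta)$, of which $\alpha$ is the growth exponent of the very curve being extrapolated. In practice they are either estimated and plugged in, or given a prior. The first choice ignores the estimation error. The second destroys the product form, and Ghilotti et al.\ (2025) handle it by Markov chain Monte Carlo. In neither case does the existing theory say whether the intervals contain the future counts.

In this paper we extend Theorems 1 and 3 of Ghilotti et al.\ (2025), in large samples, to unknown hyperparameters and to data that need not come from the model. We obtain (i) an explicit predictive law for the whole future curve, free of the prior and accurate to order $K_n^{-1/2+o(1)}$; (ii) its validity for priors without product form; (iii) frequentist coverage of the credible intervals at arbitrarily distant horizons; and (iv) a bound on the coverage of every plug-in interval, which tends to zero as the horizon grows. A single formula serves all growth regimes, so the analyst need not choose among them in advance.

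The closest earlier work concerns species sampling, where each individual has exactly one feature. There, Favaro and Naulet (2023) estimate the tail index by a Sibuya likelihood and derive near-optimal point predictions of the unseen. Franssen and van der Vaart (2022) prove a Bernstein--von Mises theorem for a positive Pitman--Yor discount and show that the second parameter is asymptotically immaterial; see also Balocchi et al.\ (2022) and Koriyama (2026). The Sibuya likelihood and the use of its concavity come from these papers. Contardi et al.\ (2025) give Gaussian credible intervals for the unseen with plug-in hyperparameters. Eriksson (2026) constructs calibrated frequentist prediction intervals for species data, and obtains rates, without a limit law, for incidence data with sets of bounded size. That plug-in intervals tend to be too short is a classical observation (Laird and Louis, 1987). To our knowledge, the total variation approximation of the whole predictive process, the treatment of the boundary $\alpha=0$, and the coverage results for feature models are new.

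Section~\ref{sec:models} introduces the priors and the populations. Section~\ref{sec:pred} gives the predictive law, and Section~\ref{sec:int} studies credible intervals and the $\alpha$-diversity. A discussion of the limits of the results follows. All proofs are in the supplementary material.

\section{Hierarchical feature allocation models}\label{sec:models}

\subsection{Preliminary concepts}

Individual $i$ displays a finite set $Z_i$ of features. The sample $\Zn=(Z_1,\dots,Z_n)$ contains $K_n=k$ distinct features, with counts $m_1,\dots,m_k$, and $K_{n,r}$ of these counts equal $r$. We put $Y_i=K_i-K_{i-1}$ and $K_m^{(n)}=K_{n+m}-K_n$. The indicator $A_{n+1,\ell}$ records whether individual $n+1$ has the $\ell$th observed feature. We write $(x)_r$ for the rising factorial, and define expressions at $\alpha=0$ by continuity.

A Gibbs-type feature model has exchangeable feature probability function
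\begin{equation}\label{eq:efpf}
\pi_n(m_1,\dots,m_k)=V_{n,k}\prod_{\ell=1}^k(1-\alpha)_{m_\ell-1}(\beta)_{n-m_\ell},\qquad \alpha<1,\quad \beta=\theta+\alpha>0.
\end{equation}
Such a model is a mixture of \textsc{ibp}s if $\alpha\ge0$, and of beta Bernoulli (\textsc{bb}) models with finitely many features if $\alpha<0$ (Battiston et al., 2018). Let
\[
g_n=\sum_{i=1}^n\frac{(\beta)_{i-1}}{(\theta+1)_{i-1}}=\frac{(\beta)_n-(\theta)_n}{\alpha\,(\theta+1)_{n-1}}.
\]
The result that we extend is the following.

\begin{proposition}[Theorems 1 and 3 of Ghilotti et al., 2025]\label{prop:gcr}
Under \eqref{eq:efpf} and given $\Zn$, the variables $Y_{n+1},A_{n+1,1},\dots,A_{n+1,k}$ are independent, $A_{n+1,\ell}$ has mean $(m_\ell-\alpha)/(\theta+n)$, and
\begin{equation}\label{eq:gcr}
\P(K_m^{(n)}=y\mid\Zn)=\binom{k+y}{k}\frac{V_{n+m,k+y}}{V_{n,k}}\{(\theta+n)_m\}^{k+y}\{(\theta+1)_{n-1}(g_{n+m}-g_n)\}^y.
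\end{equation}
\end{proposition}

For $\gamma>0$, let $\P_{\alpha,\beta,\gamma}$ be the model with $V_{n,k}=\{\gamma/(\theta+1)_{n-1}\}^ke^{-\gamma g_n}/k!$. It is the \textsc{ibp} when $\alpha\ge0$. When $\alpha<0$, a range also allowed by Berti et al.\ (2015), it is the Poisson mixture of \textsc{bb}s with mean richness $-\gamma\theta/\alpha$. In both cases $Y_i$ is independent of the past and Poisson with mean $\gamma(g_i-g_{i-1})$. A gamma prior of shape $a$ on $\gamma$ gives the gamma mixture of \textsc{ibp}s or the negative binomial mixture of \textsc{bb}s. For these, \eqref{eq:gcr} is negative binomial with shape $a+k$.

\subsection{Priors on the hyperparameters}

A \emph{hierarchical Gibbs-type feature model} is a mixture of the models \eqref{eq:efpf} with respect to a probability measure $\Pi$ on $(\alpha,\beta,V)$. We require smoothness of $\Pi$ only near the growth exponent $\alpha_0\in[0,1)$ of the data.

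\begin{assumption}\label{as:prior}
For some open interval $J\ni\alpha_0$, the part of the mixture with $\alpha\in J$ is
\[
\int\P_{\alpha,\beta,\gamma}\;f(\alpha,\log\gamma,\beta)\D\alpha\D\log\gamma\;\nu(\mathrm d\beta).
\]
Here $\nu$ is a probability measure on $(0,\infty)$, and $f>0$ is continuously differentiable in its first two arguments, with
\[
|\log f|+|\partial_1\log f|+|\partial_2\log f|\le C(\gamma+\gamma^{-1}+\beta+\beta^{-1})^C
\]
for some $C$. If $\alpha_0=0$, we also require that under $\Pi$ the parameter $\alpha$ is bounded below and $\beta$ lies in a compact subset of $(0,\infty)$.
\end{assumption}

For $\alpha_0>0$ this includes independent beta, gamma and gamma priors on $\alpha$, $\beta$ and $\gamma$, the family used in the fully Bayesian analysis of Ghilotti et al.\ (2025). An example that works for every $\alpha_0\in[0,1)$ takes $\alpha$ uniform on $(-1,1)$, $\beta$ with compact support and $\gamma$ gamma distributed, independently.

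\subsection{Populations}

In a \emph{fixed population} the $Z_i$ are i.i.d.\ finite subsets of a countable set. Feature $j$ has frequency $q_j=\P(j\in Z_1)\in(0,1)$, and we put $\bar\rho(x)=\#\{j:q_j\ge x\}$. The features of an individual may be dependent. In a \emph{Poisson population} the $q_j$ are the points of a Poisson process on $(0,1)$ with intensity $\rho$, the features are independent given the $q_j$, and $\bar\rho(x)=\rho([x,1))$. We say that a population has
\begin{itemize}
\item \emph{index} $\alpha_0\in(0,1)$ if $\bar\rho$ is regularly varying at zero with exponent $-\alpha_0$ and, given the frequencies, $|Z_1|$ has a finite moment of some order $\zeta>1/\alpha_0$;
\item \emph{index} $0$ if $\bar\rho(x)\sim c_0\log(1/x)$ as $x\to0$, for some $c_0>0$.
\end{itemize}
The moment condition is automatic for independent features. By the law of large numbers, almost every realization of a Poisson population is a fixed population with the same index. The \textsc{ibp} is the Poisson population with
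\begin{equation}\label{eq:levy}
\rho(\mathrm dq)=\gamma\frac{\Gamma(1+\theta)}{\Gamma(1-\alpha)\Gamma(\beta)}q^{-1-\alpha}(1-q)^{\beta-1}\D q
\end{equation}
(Teh and G\"or\"ur, 2009), and its index is $\alpha$.

\section{Predictive structure of hierarchical Gibbs-type feature models}\label{sec:pred}

\subsection{Distribution of the number of unseen features}

Let $G_\alpha(x)=(x^\alpha-1)/\alpha$. For $n\ge2$ and $k\ge1$, define
\begin{equation}\label{eq:L}
\Ln(\alpha)=k\log\frac{\alpha}{1-n^{-\alpha}}+\sum_{\ell=1}^k\log(1-\alpha)_{m_\ell-1},\qquad\alpha<1.
\end{equation}
This function is strictly concave for every data set. Let $\varpi_n$ be the probability density on $(-\infty,1)$ proportional to $e^{\Ln}$, and let $\hat\alpha$ be its mode. We define a law $Q_n$ in three steps.
\begin{itemize}
\item[(i)] Draw $\alpha\sim\varpi_n$ and $\Lambda\sim\mathrm{Gamma}(k,1)$ independently.
\item[(ii)] Draw $A_{n+1,\ell}\sim\mathrm{Bernoulli}\{(m_\ell-\alpha)/(n+1-\alpha)\}$ independently for $\ell\le k$.
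\item[(iii)] Draw $Y_i\sim\mathrm{Poisson}[\Lambda\{G_\alpha(i)-G_\alpha(i-1)\}/G_\alpha(n)]$ independently for $i>n$.
\end{itemize}
Then $Q_n$ is the joint law of $\alpha$, $(A_{n+1,\ell})_{\ell\le k}$ and the whole curve $(K_m^{(n)})_{m\ge1}$. Integrating out $\Lambda$ gives the counterpart of \eqref{eq:gcr}:
\begin{equation}\label{eq:Q}
Q_n(K_m^{(n)}=y)=\binom{k+y-1}{y}\int_{-\infty}^1\left\{\frac{n^\alpha-1}{(n+m)^\alpha-1}\right\}^k\left\{\frac{(n+m)^\alpha-n^\alpha}{(n+m)^\alpha-1}\right\}^y\varpi_n(\alpha)\D\alpha.
\end{equation}
Let $P_n$ be the conditional law of the same variables, given $\Zn$, in the hierarchical model with prior $\Pi$. Our main result compares the two laws in total variation.

\begin{theorem}[Predictive law]\label{thm:main}
Suppose that the population has index $\alpha_0\in[0,1)$ and that $\Pi$ satisfies Assumption~\ref{as:prior} at $\alpha_0$. Then, for every $\delta>0$,
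\[
K_n^{1/2-\delta}\;\tv(P_n,Q_n)\longrightarrow0\qquad\text{in probability as }n\to\infty.
\]
In particular, \eqref{eq:Q} approximates the predictive law of $K_m^{(n)}$ at this rate, uniformly over all $m\ge1$.
\end{theorem}

The law $Q_n$ involves neither $\theta$, nor the weights $V_{n,k}$, nor the prior. Unlike \eqref{eq:gcr}, it uses the counts $m_\ell$, which enter through $\varpi_n$. No estimate can take the place of $\varpi_n$ here, because curves generated with different positive values of $\alpha$ have mutually singular laws.

The next proposition shows that no approximation free of the prior can have a better exponent.

\begin{proposition}[Optimality of the rate]\label{prop:rate}
In the setting of Theorem~\ref{thm:main}, let $\alpha_0>0$ and $\mathrm d\Pi'\propto e^\alpha\D\Pi$. Then $\Pi'$ also satisfies Assumption~\ref{as:prior}. For some $c>0$, with probability tending to one, the predictive laws of $(K_m^{(n)})_{m\ge1}$ under $\Pi$ and $\Pi'$ are at total variation distance at least $cK_n^{-1/2}$.
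\end{proposition}

When the richness is finite, $K_n$ stays bounded and the limit is degenerate, but $Q_n$ still identifies it.

\begin{proposition}[Finitely many features]\label{prop:finite}
Suppose that a fixed population has a finite, positive number of features and that $\Pi$ satisfies Assumption~\ref{as:prior} at $0$. Then, almost surely, the probability that no new feature ever appears tends to one under both $P_n$ and $Q_n$.
\end{proposition}

\subsection{Feature models without product form}

The beta shape of \eqref{eq:levy} is what produces the product form. The limiting predictive law does not depend on it.

\begin{corollary}[General L\'evy densities]\label{cor:general}
Let $(\alpha,c,h)$ be random, where $(\alpha,c)$ has a Lebesgue density on $(0,1)\times(0,\infty)$ and $h\ge0$ is a measurable function with
\[
\int_0^1\{\sqrt{h(q)}-1\}^2q^{-1-\alpha}\D q<\infty\qquad\text{almost surely}.
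\]
Given $(\alpha,c,h)$, let the data come from the Poisson population with intensity $c\,h(q)q^{-1-\alpha}\D q$. In this model, the total variation distance between the law of $(K_m^{(n)})_{m\ge1}$ given $\Zn$ and its law under $Q_n$ tends to zero in probability.
\end{corollary}

The prior on $h$ is otherwise arbitrary and may be nonparametric. Any integrable $h$ with $h(q)=1+O(q^\eta)$ at zero, for some $\eta>\alpha/2$, meets the condition.

\section{Credible intervals and $\alpha$-diversity}\label{sec:int}

\subsection{Frequentist coverage}

Fix a level $1-\varepsilon$ and let $z=\Phi^{-1}(1-\varepsilon/2)$, where $\Phi$ is the standard normal distribution function. The horizon $m$ now depends on $n$, and we put $t=\log(1+m/n)$.

\begin{assumption}\label{as:pop}
The population is Poisson, or fixed with independent features. For some $c_0>0$, as $x\to0$,
\[
\bar\rho(x)=c_0x^{-\alpha_0}+o(x^{-\alpha_0/2})\quad\text{if }0<\alpha_0<1,\qquad
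\bar\rho(x)=c_0\log(1/x)+O(1)\quad\text{if }\alpha_0=0.
\]
The horizon satisfies $n^{\alpha_0}t\to\infty$.
\end{assumption}

Every \textsc{ibp} satisfies the condition on $\bar\rho$. The condition on the horizon says that the expected number of new features diverges, and it places no upper limit on $m$.

\begin{theorem}[Coverage]\label{thm:cover}
Suppose that Assumptions~\ref{as:prior} and \ref{as:pop} hold. Let $[y_-,y_+]$ be the equal-tailed interval of level $1-\varepsilon$ for $K_m^{(n)}$ under either $P_n$ or $Q_n$.
\begin{itemize}
\item[(i)] For a Poisson population, $\P(y_-\le K_m^{(n)}\le y_+)\to1-\varepsilon$.
\item[(ii)] For a fixed population, $\liminf_n\P(y_-\le K_m^{(n)}\le y_+)\ge1-\varepsilon$.
\item[(iii)] For each $\alpha_0\in(0,1)$, statement (i) fails if $o(x^{-\alpha_0/2})$ is weakened to $O(x^{-\alpha_0/2})$.
\end{itemize}
\end{theorem}

By conditioning on $\gamma$, statement (i) extends to data from any Gibbs-type feature model with $\alpha\in[0,1)$.

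\subsection{Plug-in intervals}

The proof of Theorem~\ref{thm:cover} splits the predictive variance into a part that is present when $\alpha$ is known and a part due to $\alpha$. The share of the first part is $\omega=\omega_{n,m}$, where
\begin{equation}\label{eq:omega}
\frac1\omega=1+\frac{\alpha_0\sin(\pi\alpha_0)}{\pi}\,\frac{t^2}{1-e^{-\alpha_0t}}\quad\text{if }\alpha_0>0,\qquad
\frac1\omega=1+\frac{3t(t+\log n)}{(\log n)^2}\quad\text{if }\alpha_0=0.
\end{equation}
A \emph{plug-in interval} is the equal-tailed interval of level $1-\varepsilon$ of \eqref{eq:gcr}, with all hyperparameters replaced by arbitrary functions of the data. The model may be the \textsc{ibp}, the gamma mixture of \textsc{ibp}s, or the Poisson or negative binomial mixture of \textsc{bb}s. The empirical Bayes intervals of Ghilotti et al.\ (2025) are of this kind.

\begin{theorem}[Shorter intervals undercover]\label{thm:plug}
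Suppose that Assumption~\ref{as:pop} holds, and let $\mathcal C_n$ and $u_n$ be one of the following:
\begin{itemize}
\item[(i)] $\mathcal C_n$ is a plug-in interval and $u_n=2\Phi(z\sqrt\omega)-1$;
\item[(ii)] $\alpha_0>0$, $\mathcal C_n$ is a data-dependent interval whose length on the logarithmic scale is at most $\lambda$ times that of the equal-tailed interval of $Q_n$, and $u_n=2\Phi(\lambda z)-1$.
\end{itemize}
Then $Q_n(K_m^{(n)}\in\mathcal C_n)\le u_n+o_\P(1)$. Moreover, if $\liminf m/n>0$, then for Lebesgue almost every $(\alpha_0,\beta,\gamma)\in(0,1)\times(0,\infty)^2$,
\begin{equation}\label{eq:freq}
\liminf_{n\to\infty}\big\{\P_{\alpha_0,\beta,\gamma}(K_m^{(n)}\in\mathcal C_n)-u_n\big\}\le0.
\end{equation}
\end{theorem}

A null set must be excluded, since one could plug in the true values. For $\alpha_0=1/2$ and nominal level $0.95$, the bound in (i) is $0.92$ at $m=n$, $0.80$ at $m=10n$ and $0.63$ at $m=100n$. It tends to zero when $m/n\to\infty$ if $\alpha_0>0$, and when $\log m/\log n\to\infty$ if $\alpha_0=0$. Part (ii) shows that the intervals of Theorem~\ref{thm:cover} cannot be shortened by any constant factor without losing coverage.

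\subsection{Posterior law of the $\alpha$-diversity}

For $\alpha>0$, the $\alpha$-diversity is $S=\lim_mK_m/m^\alpha$. Put $\hat S=k/(n^{\hat\alpha}-1)$.

\begin{corollary}[$\alpha$-diversity and richness]\label{cor:div}
Suppose that Assumption~\ref{as:prior} holds and that the population is Poisson, with $\bar\rho$ as in Assumption~\ref{as:pop}.
\begin{itemize}
\item[(i)] If $\alpha_0>0$, the posterior law of
\[
\left\{\frac{\pi k}{\alpha_0\sin(\pi\alpha_0)}\right\}^{1/2}\frac{\log S-\log\hat S}{\log n}
\]
converges weakly to $N(0,1)$, in probability. Its sampling law, with $S$ equal to the true value $c_0\Gamma(1-\alpha_0)$, has the same limit.
\item[(ii)] If $\alpha_0=0$, the posterior probability that the richness is finite converges in distribution to the uniform law on $(0,1)$.
\end{itemize}
\end{corollary}

With $\alpha$ held fixed, Proposition 5 of Ghilotti et al.\ (2025) gives $\log S$ a posterior spread of order $k^{-1/2}$. By (i), the actual uncertainty is larger by a factor of order $\log n$.

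\section{Discussion}

Averaging over the hyperparameters gives up the product form, but in large samples it leads to a predictive law that needs only a one-dimensional log-concave integral. It also restores the coverage that plug-in intervals lose.

Our results have three limits. First, they are asymptotic, whereas Proposition~\ref{prop:gcr} is exact. The error in Theorem~\ref{thm:main} depends on the population and may be large in surveys with few plots and many species per plot, where $P_n$ itself should be computed. Second, Theorem~\ref{thm:main} allows dependent features but Theorem~\ref{thm:cover} does not, and strong co-occurrence can be expected to call for wider intervals. Third, for finite richness we have only the degenerate limit of Proposition~\ref{prop:finite}. A finer theory there would let the richness grow with $n$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
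\item Balocchi, C., Favaro, S. and Naulet, Z. (2022). Bayesian nonparametric inference for ``species-sampling'' problems. arXiv:2203.06076.
\item Battiston, M., Favaro, S., Roy, D. M. and Teh, Y. W. (2018). A characterization of product-form exchangeable feature probability functions. \emph{Ann. Appl. Probab.} 28, 1423--1448.
\item Beraha, M., Camerlenghi, F. and Ghilotti, L. (2025). Extended feature allocation models. arXiv:2502.10257.
\item Berti, P., Crimaldi, I., Pratelli, L. and Rigo, P. (2015). Central limit theorems for an Indian buffet model with random weights. \emph{Ann. Appl. Probab.} 25, 523--547.
\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information. \emph{Ann. Math. Statist.} 33, 882--886.
\item Camerlenghi, F., Favaro, S., Masoero, L. and Broderick, T. (2024). Scaled process priors for Bayesian nonparametric estimation of the unseen genetic variation. \emph{J. Amer. Statist. Assoc.} 119, 320--331.
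\item Contardi, C., Dolera, E. and Favaro, S. (2025). Gaussian credible intervals in Bayesian nonparametric estimation of the unseen. arXiv:2501.16008.
\item Eriksson, E. (2026). The unseen species problem revisited. arXiv:2602.08769.
\item Favaro, S. and Naulet, Z. (2023). Near-optimal estimation of the unseen under regularly varying tail populations. \emph{Bernoulli} 29; arXiv:2104.03251.
\item Franssen, S. E. M. P. and van der Vaart, A. W. (2022). Empirical and full Bayes estimation of the type of a Pitman--Yor process. arXiv:2208.14255.
\item Ghilotti, L., Camerlenghi, F. and Rigon, T. (2025). Bayesian analysis of product feature allocation models. \emph{J. R. Stat. Soc. Ser. B}, doi:10.1093/jrsssb/qkaf058. Results are numbered as in arXiv:2408.15806.
\item Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.} 17, 373--401.
\item Koriyama, T. (2026). Asymptotic inference for exchangeable Gibbs partitions. arXiv:2506.21527, version of August 2026.
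\item Laird, N. M. and Louis, T. A. (1987). Empirical Bayes confidence intervals based on bootstrap samples. \emph{J. Amer. Statist. Assoc.} 82, 739--750.
\item Masoero, L., Camerlenghi, F., Favaro, S. and Broderick, T. (2022). More for less: predicting and maximizing genomic variant discovery via Bayesian nonparametrics. \emph{Biometrika} 109, 17--32.
\item Takahashi, Y. (1990). Absolute continuity of Poisson random fields. \emph{Publ. Res. Inst. Math. Sci.} 26, 629--647.
\item Teh, Y. W. and G\"or\"ur, D. (2009). Indian buffet processes with power-law behavior. \emph{Adv. Neural Inf. Process. Syst.} 22.
\end{list}}

\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}\LARGE Supplementary material\end{center}

\section*{Organization of the supplementary material}

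Section~\ref{app:pred} establishes three lemmas and proves the results of Section~\ref{sec:pred}. Section~\ref{app:int} proves those of Section~\ref{sec:int}. Throughout, $L=\log n$ and $n$ is large. The positive constants $c,C$ may change from line to line and may depend on the population and the prior, but not on $n$, $m$ or $\delta$. For $\alpha\in(0,1)$, the Sibuya law and its tail are
\[
p_\alpha(r)=\frac{\alpha(1-\alpha)_{r-1}}{r!},\qquad\bar p_\alpha(r)=\sum_{i\ge r}p_\alpha(i)=\frac{(1-\alpha)_{r-1}}{(r-1)!},\qquad r\ge1.
\]
Its Fisher information is $\pi/\{\alpha\sin(\pi\alpha)\}$ (Koriyama, 2026, Proposition 2.4).

\section{Proofs of Section~\ref{sec:pred}}\label{app:pred}

\subsection{Preliminary lemmas}

The first lemma adapts occupancy asymptotics that go back to Karlin (1967) to dependent features.

\begin{lemma}\label{lem:data}
For a population with index $\alpha_0$, the following limits hold in probability.
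\begin{itemize}
\item[(a)] $n^{-1}\sum_\ell m_\ell\to\sum_jq_j\in(0,\infty)$ and $n^{-1}\max_\ell m_\ell\to\max_jq_j<1$.
\item[(b)] If $\alpha_0>0$, then $(\log k)/L\to\alpha_0$, $K_{n,r}/k\to p_{\alpha_0}(r)$ for each $r$, and $k^{-1}\sum_\ell\log m_\ell\to\sum_rp_{\alpha_0}(r)\log r$.
\item[(c)] If $\alpha_0=0$, then $k/L\to c_0$ and $(kL)^{-1}\sum_\ell\log m_\ell\to1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
By conditioning, we may take the population fixed. Let $M_j$ be the count of feature $j$. We have $\sum_jq_j=\int_0^1\bar\rho<\infty$. Part (a) follows from the law of large numbers and from $\E\sum_j(M_j/n-q_j)^2\le\sum_jq_j/n$.

Let $\bar K_{n,r}=\#\{\ell:m_\ell\ge r\}$ and $W\sim\mathrm{Beta}(r,n-r+1)$. Since $\P(M_j\ge r)=\P(W\le q_j)$, we have, for $r\le n$ and $0<a<1$,
\begin{equation}\label{eq:mean}
\begin{gathered}
\E\bar K_{n,r}=\E\bar\rho(W),\qquad \E\log(1/W)=\log(n/r)+O(1),\\
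\E W^{-a}=\frac{\Gamma(r-a)}{\Gamma(r)}\frac{n!}{\Gamma(n+1-a)}\le C_a(n/r)^a.
\end{gathered}
\end{equation}

\noindent\textbf{Case $\alpha_0>0$.} Fix $a\in(\alpha_0,1)$. Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) and monotonicity give $\bar\rho(x)/\bar\rho(1/n)\le C\{(nx)^{-\alpha_0/2}+(nx)^{-a}\}$ on $(0,1]$. For fixed $r$, the variable $nW$ converges in law to $\mathrm{Gamma}(r,1)$, and \eqref{eq:mean} provides uniform integrability. Hence $\E K_n\sim\Gamma(1-\alpha_0)\bar\rho(1/n)=n^{\alpha_0+o(1)}$, and
\begin{equation}\label{eq:sib}
\E\bar K_{n,r}/\E K_n\to\bar p_{\alpha_0}(r),\qquad\E\bar K_{n,r}/\E K_n\le Cr^{-\alpha_0/2}.
\end{equation}
Replace $Z_i$ by the empty set whenever $|Z_i|>n^{1/\zeta}$, and let $\bar K'$ be the resulting value of $\bar K_{n,r}$. Then
\[
0\le\E(\bar K_{n,r}-\bar K')\le n\,\E(|Z_1|;\,|Z_1|>n^{1/\zeta})\le Cn^{1/\zeta}.
\]
Deleting individual $i$ lowers $\bar K'$ by some $D_i\le n^{1/\zeta}$, and $\sum_iD_i\le r\bar K'$. The Efron--Stein inequality gives $\mathrm{Var}\,\bar K'\le\E\sum_iD_i^2\le rn^{1/\zeta}\E\bar K_{n,r}$. As $1/\zeta<\alpha_0$, we obtain $\bar K_{n,r}/\E\bar K_{n,r}\to1$ in probability, which proves the first two limits in (b). The third follows from $\sum_\ell\log m_\ell=\sum_{r\ge2}\bar K_{n,r}\log\{r/(r-1)\}$, because \eqref{eq:sib} controls the tail of this sum in mean.

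\noindent\textbf{Case $\alpha_0=0$.} For $u\in[0,1)$, \eqref{eq:mean} gives
\begin{equation}\label{eq:unif}
\E\bar K_{n,\lceil n^u\rceil}/L\to c_0(1-u).
\end{equation}
For small $\eta>0$, there are $\{c_0(1-u-\eta)+o(1)\}L$ features with $q_j\ge n^{u+\eta-1}$. By Chebyshev's inequality, each has $M_j\ge n^u$ with probability tending to one, uniformly. So the negative part of $\bar K_{n,\lceil n^u\rceil}/L-c_0(1-u)$ tends to zero in mean, and by \eqref{eq:unif} so does its absolute value. Take $u=0$ for the first limit in (c). For the second, use $\sum_\ell\log m_\ell=L\int_0^1\bar K_{n,\lceil n^u\rceil}\D u$ and dominated convergence.
\end{proof}

Every subsequence has a further subsequence along which these limits hold almost surely. To prove a statement in probability about $P_n$ or $Q_n$, we may therefore treat the data as a deterministic sequence satisfying (a)--(c). We do so from now on, except where sampling distributions are computed.

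Define
\[
(d_n,I)=\Big(1,\frac{\pi}{\alpha_0\sin(\pi\alpha_0)}\Big)\text{ if }\alpha_0>0,\qquad(d_n,I)=\Big(\frac1L,\frac1{12}\Big)\text{ if }\alpha_0=0,\qquad s_n=\frac{d_n}{\sqrt{kI}},
\]
and let $B(\alpha)=\exp\{\Ln(\alpha)-\Ln(\hat\alpha)\}$.

\begin{lemma}\label{lem:ref}
We have $\hat\alpha=\alpha_0+o(d_n)$, and $-s_n^2\Ln''(\alpha_n)\to1$ whenever $\alpha_n=\alpha_0+o(d_n)$. For all $x$ with $\hat\alpha+d_nx<1$,
\begin{equation}\label{eq:decay}
B(\hat\alpha+d_nx)\le\exp\{-ck\min(x^2,|x|)\}.
\end{equation}
Moreover $\int B\sim\sqrt{2\pi}\,s_n$, and $(\alpha-\hat\alpha)/s_n$ converges in law to $N(0,1)$ under $Q_n$.
\end{lemma}

\begin{proof}
Let $e_n(\alpha)$ and $v_n(\alpha)$ be the mean and variance of the density proportional to $e^{-\alpha u}$ on $[0,L]$. Since $(1-n^{-\alpha})/\alpha=\int_0^Le^{-\alpha u}\D u$,
\[
\Ln'(\alpha)=ke_n(\alpha)-\sum_\ell\sum_{i=1}^{m_\ell-1}\frac1{i-\alpha},\qquad
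-\Ln''(\alpha)=kv_n(\alpha)+\sum_\ell\sum_{i=1}^{m_\ell-1}\frac1{(i-\alpha)^2}>0.
\]
Put $\phi_n(x)=\Ln(\alpha_0+d_nx)/k$. We claim that $\phi_n'(0)\to0$, and that $-\phi_n''$ converges uniformly near $0$ to a continuous function whose value at $0$ is $I$.

If $\alpha_0>0$, then near $\alpha_0$ we have $e_n(\alpha)=1/\alpha-L/(n^\alpha-1)$ and $v_n(\alpha)\to\alpha^{-2}$. By Lemma~\ref{lem:data}(b), the two derivatives of $\Ln/k$ converge to the means under $p_{\alpha_0}$ of the corresponding derivatives of $\log p_\alpha$. At $\alpha_0$, the second mean is $-I$, and the first vanishes because
\begin{equation}\label{eq:score}
\sum_{r\ge2}\frac{\bar p_\alpha(r)}{r-1-\alpha}=\sum_{r\ge2}\frac{p_\alpha(r-1)}\alpha=\frac1\alpha.
\end{equation}
If $\alpha_0=0$, then $e_n(0)=L/2$, so $\phi_n'(0)\to0$ by Lemma~\ref{lem:data}(c). Also $-\phi_n''(x)$ tends to the variance of the density proportional to $e^{-xu}$ on $[0,1]$, which is $1/12$ at $x=0$. This proves the claim.

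The claim gives the first two assertions, and it gives \eqref{eq:decay} for small $|x|$. Concavity extends \eqref{eq:decay} to all $x$. Finally $B(\hat\alpha+s_nx)\to e^{-x^2/2}$, and \eqref{eq:decay} allows dominated convergence.
\end{proof}

The third lemma factorizes the likelihood. Put $b=\beta+1/\beta\ge2$ and
\[
\kappa=\frac{1-(\theta)_n/(\beta)_n}{1-n^{-\alpha}},\qquad
U(\beta)=\prod_{\ell=1}^k\prod_{i=1}^{m_\ell}\frac{n-i+1}{n-i+\beta},\qquad
F=n^\alpha\prod_{i=1}^{n-1}\Big(1-\frac\alpha{\beta+i}\Big).
\]

\begin{lemma}\label{lem:lik}
Up to a factor depending only on the data, the likelihood of any model \eqref{eq:efpf} is
\begin{equation}\label{eq:lik}
\mathrm{Lik}=\P(K_n=k)\,B(\alpha)\,U(\beta)\,\kappa^{-k},
\end{equation}
where $\P(K_n=k)$ is computed in that model. With $H=\{1-(1-\alpha/\beta)F\}/\alpha$, we have
\begin{equation}\label{eq:ident}
\kappa=1+H/G_\alpha(n),\qquad g_n=\beta\kappa\,G_\alpha(n)/F.
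\end{equation}
Moreover:
\begin{itemize}
\item[(a)] for $\alpha$ in a compact subset of $(-\infty,1)$, $|\log F|\le C\log(2+\beta)$ and $|\partial_\alpha\log F|\le CL$;
\item[(b)] for $\alpha$ in a bounded set, $|H|+|\partial_\alpha H|\le b^C$;
\item[(c)] for $\alpha$ and $b$ in bounded sets, $\kappa\ge c$;
\item[(d)] $U(\beta)\le Ce^{-c\beta}$ for $\beta\le n$, and $U(\beta)\ge c$ for $\beta$ in a bounded set.
\end{itemize}
\end{lemma}

\begin{proof}
The Chu--Vandermonde identity gives $\sum_{r=1}^n\binom nr(1-\alpha)_{r-1}(\beta)_{n-r}=\{(\beta)_n-(\theta)_n\}/\alpha$. So under \eqref{eq:efpf}, given $K_n=k$, the counts are i.i.d.\ with law
\begin{equation}\label{eq:pn}
p_n(r;\alpha,\beta)=\frac{(1-\alpha)_{r-1}}{r!}\,\frac{\alpha}{1-(\theta)_n/(\beta)_n}\prod_{i=1}^r\frac{n-i+1}{n-i+\beta},\qquad1\le r\le n.
\end{equation}
This proves \eqref{eq:lik}. The identities \eqref{eq:ident} follow from $(\theta)_n/(\beta)_n=(1-\alpha/\beta)n^{-\alpha}F$ and $(\beta)_n/(\theta+1)_{n-1}=\beta n^\alpha/F$.

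(a) Use $\log\{1-\alpha/(\beta+i)\}=-\alpha/(\beta+i)+O(i^{-2})$ together with
\[
\Big|L-\sum_{i=1}^{n-1}(\beta+i)^{-1}\Big|\le1+\log(1+\beta).
\]
The derivative of $\log F$ is $L-\sum_{i<n}(\beta+i-\alpha)^{-1}=O(L)$.

(b) For complex $w$ we have $|1-w|\le\exp(-\mathrm{Re}\,w+|w|^2/2)$. By the last display, $|(1-\alpha/\beta)F|\le b^C$ for $\alpha$ in any fixed complex disc. As $H$ is entire in $\alpha$, the maximum principle and Cauchy's estimate give the bound.

(c) If $G_\alpha(n)\ge2|H|$, then $\kappa\ge1/2$. Otherwise $G_\alpha(n)\le C$, which forces $\alpha\le-c$. In that case $\kappa\ge n^\alpha\{(\theta)_n/(\beta)_n-1\}\ge F-n^\alpha$, and (a) applies.

(d) By Lemma~\ref{lem:data}(a), the product $U$ has between $cn$ and $Cn$ factors, and $n-i\ge cn$ in each. For $\beta\le1$, each factor lies in $[1,1+C/n]$. For $1\le\beta\le n$, each lies between $e^{-C(\beta-1)/n}$ and $e^{-(\beta-1)/(2n)}$.
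\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It suffices to show that $\tv(P_n,Q_n)\le k^{C\delta-1/2}$ eventually, for every small $\delta>0$. For $\alpha\in J$, put $\Lambda=\gamma g_n$, so that $\P(K_n=k)=\Lambda^ke^{-\Lambda}/k!$. For fixed $\beta$, the change of variables from $(\alpha,\log\gamma)$ to $(\alpha,\log\Lambda)$ has unit Jacobian. Let
\[
\mathcal A=\{(\alpha,\Lambda):|\alpha-\hat\alpha|\le d_nk^{\delta-1/2},\ |\log(\Lambda/k)|\le k^{\delta-1/2}\},\qquad\mathcal B=[k^{-\delta},k^\delta].
\]
For large $n$, we have $\alpha\in J$ on $\mathcal A$. By \eqref{eq:decay} and the bound $\Lambda^ke^{-\Lambda}/k!\le(\Lambda/k)^ke^{k-\Lambda}$,
\begin{equation}\label{eq:off}
\P(K_n=k)B(\alpha)\le e^{-ck^{2\delta}}\qquad\text{off }\mathcal A,
\end{equation}
where models with $\alpha\notin J$ count as lying off $\mathcal A$. Likewise, Lemma~\ref{lem:ref} and the Chernoff bound for the gamma law show that the pair $(\alpha,\Lambda)$ drawn in the definition of $Q_n$ lies off $\mathcal A$ with probability at most $e^{-ck^{2\delta}}$.

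\medskip\noindent\textbf{Step 1: the posterior on $\mathcal A\times\mathcal B$.}
In both regimes we have $Ld_n=k^{o(1)}$, and $G_\alpha(n)=k^{1+o(1)}$ uniformly on $\mathcal A$. Also $0\le\partial_\alpha\log G_\alpha(n)\le L$. Regard $\gamma=\Lambda/g_n$ as a function of $(\alpha,\Lambda,\beta)$. For small $\delta$, Lemma~\ref{lem:lik} gives on $\mathcal A\times\mathcal B$
\begin{equation}\label{eq:local}
k|\log\kappa|+\gamma+\gamma^{-1}\le b^Ck^{o(1)},\qquad k|\partial_\alpha\log\kappa|+|\partial_\alpha\log\gamma|\le Lb^Ck^{o(1)}.
\end{equation}
By \eqref{eq:lik}, the posterior density of $(\alpha,\Lambda)$ given $\beta$, relative to $\varpi_n\otimes\mathrm{Gamma}(k,1)$, is proportional on $\mathcal A$ to $f\kappa^{-k}$. By \eqref{eq:local} and Assumption~\ref{as:prior}, for each $\beta\in\mathcal B$ the oscillation of $\log(f\kappa^{-k})$ over $\mathcal A$ is at most
\[
b^Ck^{o(1)}(1+Ld_n)k^{\delta-1/2}\le k^{C\delta-1/2}.
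\]
Hence, given $\mathcal A$ and any $\beta\in\mathcal B$, the posterior of $(\alpha,\Lambda)$ is within $k^{C\delta-1/2}$ of $\varpi_n\otimes\mathrm{Gamma}(k,1)$ in total variation.

Now restrict $\beta$ to a fixed compact set of positive $\nu$-measure. There $U\ge c$, and $f\kappa^{-k}\ge\exp(-k^{o(1)})$ on $\mathcal A$. Since $L\le Ck$, we get
\begin{equation}\label{eq:evid}
\int\mathrm{Lik}\D\Pi\ge c\,\frac{s_n}{k}\exp(-k^{o(1)})=\exp(-k^{o(1)}).
\end{equation}

\medskip\noindent\textbf{Step 2: the remaining posterior mass.}
We show that $\mathrm{Lik}\le\exp(-k^{\delta/2})$ off $\mathcal A\times\mathcal B$. By \eqref{eq:evid}, that region then has posterior probability $o(k^{-1})$.

\smallskip\noindent\textbf{Case $\alpha_0=0$.} Here $\beta\in\mathcal B$ and $U\le C$ on the support of $\Pi$. Write $\alpha=\hat\alpha+x/L$. We have $G_\alpha(n)\ge L/(1+|\alpha|L)$ and $k\le CL$. So Lemma~\ref{lem:lik}(b,c) gives
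\[
-k\log\kappa\le Ck/G_\alpha(n)\le C(1+|x|).
\]
The required bound follows from \eqref{eq:off} if $|x|\le1$, and from \eqref{eq:decay} if $|x|>1$.

\smallskip\noindent\textbf{Case $\alpha_0>0$.} Let $\mathcal N=\{|\alpha-\alpha_0|\le\eta,\ \beta\le\eta n\}$, where the small constant $\eta>0$ is chosen below. Let $\hat p(r)=K_{n,r}/k$, and write $\mathrm{KL}$ for the Kullback--Leibler divergence. Since $e^{\Ln(\hat\alpha)}\ge e^{\Ln(\alpha_0)}\ge\prod_\ell m_\ell!\,p_{\alpha_0}(m_\ell)$,
\[
\mathrm{Lik}\le\prod_\ell\frac{p_n(m_\ell;\alpha,\beta)}{p_{\alpha_0}(m_\ell)}=\exp\big[k\{\mathrm{KL}(\hat p\,\|\,p_{\alpha_0})-\mathrm{KL}(\hat p\,\|\,p_n(\cdot\,;\alpha,\beta))\}\big].
\]
The first divergence tends to zero. Indeed, $-\log p_{\alpha_0}(r)=(1+\alpha_0)\log r+O(1)$, so by Lemma~\ref{lem:data}(b) the cross-entropy tends to the entropy of $p_{\alpha_0}$. By Fatou's lemma, the lower limit of the entropy of $\hat p$ is at least as large.

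The second divergence is bounded away from zero off $\mathcal N$. Otherwise, by Pinsker's inequality, $p_n(r;\alpha_n,\beta_n)\to p_{\alpha_0}(r)$ for all $r$ along a subsequence of points off $\mathcal N$. Ratios of consecutive terms in \eqref{eq:pn} then give
\[
(r-\alpha_n)\frac{n-r}{n-r-1+\beta_n}\to r-\alpha_0,\qquad r=1,2.
\]
The quotient of the two fractions tends to one uniformly in $\beta_n$. Hence $\alpha_n\to\alpha_0$ and then $\beta_n/n\to0$, a contradiction. Thus $\mathrm{Lik}$ is exponentially small in $k$ off $\mathcal N$.

On $\mathcal N$ we use $(\theta)_n/(\beta)_n\le(\beta/n)^\alpha$. This is clear for $\beta\le\alpha$, when the left side is not positive, and otherwise it follows from $1-x\le e^{-x}$. Put $a=(1+\alpha_0)/2$. Choose $\eta$ so small that $2\eta<\alpha_0\delta(1-a)$, and that $0<\alpha\le a$ and $(\beta/n)^\alpha\le1/2$ on $\mathcal N$. Then, uniformly on $\mathcal N$,
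\[
-k\log\kappa\le2kn^{-\alpha}\beta^\alpha\le2n^{2\eta}\max(\beta,k^\delta)^a=o\{\max(\beta,k^\delta)\}.
\]
Three possibilities remain.
\begin{itemize}
\item If $\beta>k^\delta$, Lemma~\ref{lem:lik}(d) gives $\mathrm{Lik}\le e^{-ck^\delta}$.
\item If $\beta\le k^\delta$ and $(\alpha,\Lambda)\notin\mathcal A$, then \eqref{eq:off} gives $\mathrm{Lik}\le e^{-ck^{2\delta}}$.
\item If $\beta<k^{-\delta}$ and $(\alpha,\Lambda)\in\mathcal A$, then $F\ge c$ and so $H\ge c/\beta$. Hence $\kappa\ge1+k^{\delta-1+o(1)}$ and $\mathrm{Lik}\le\exp(-k^{\delta+o(1)})$.
\end{itemize}

\medskip\noindent\textbf{Step 3: the future given the parameters.}
Fix parameters in $\mathcal A\times\mathcal B$. Given these and the data, the $A_{n+1,\ell}$ and the $Y_i$, $i>n$, are independent. Changing the denominator of the mean of $A_{n+1,\ell}$ from $\theta+n$ to $n+1-\alpha$ costs at most $Cb\sum_\ell m_\ell/n^2\le Cb/n$ in total variation.

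The mean of $Y_i$ is $\lambda_i=\Lambda(g_i-g_{i-1})/g_n$ in the model, and $\lambda_i^*=\Lambda\int_{i-1}^ix^{\alpha-1}\D x/G_\alpha(n)$ in the definition of $Q_n$. By \eqref{eq:ident},
\[
\frac{\lambda_{n+1}}{\lambda_{n+1}^*}=\frac{n^\alpha}{\kappa\,(\theta+n)\int_n^{n+1}x^{\alpha-1}\D x}=\frac{1+O(b/n)}\kappa.
\]
Both $\lambda_{i+1}/\lambda_i=1-(1-\alpha)/(\theta+i)$ and $\lambda^*_{i+1}/\lambda^*_i$ equal $1-(1-\alpha)/i+O(b/i^2)$. Therefore $\chi=\lim_i\lambda_i/\lambda_i^*$ exists and does not depend on $\Lambda$. Using \eqref{eq:local} and $k\le Cn$,
\[
\lambda_i=\chi\lambda_i^*\{1+O(b/i)\},\qquad|\chi-1|\le k^{C\delta-1}.
\]
By the Hellinger bound, the squared total variation distance between the Poisson products with means $(\lambda_i)$ and $(\chi\lambda_i^*)$ is at most
\[
\sum_{i>n}\big(\sqrt{\lambda_i}-\sqrt{\chi\lambda_i^*}\big)^2\le Cb^2\sum_{i>n}\frac{\lambda_i^*}{i^2}\le\frac{Cb^2k\,n^{\alpha-2}}{G_\alpha(n)}\le\frac{Cb^2k}{n^2}\le k^{C\delta-1}.
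\]
Together with Step 1, this shows that given $\mathcal A$ and any $\beta\in\mathcal B$, the law $P_n$ is within $k^{C\delta-1/2}$ of the law obtained from $Q_n$ by replacing $\Lambda$ with $\chi\Lambda$. Here we set $\chi=1$ for $\alpha$ outside the range allowed in $\mathcal A$. By Pinsker's inequality, the laws of $\Lambda\sim\mathrm{Gamma}(k,1)$ and $\chi\Lambda$ differ by at most $C\sqrt k\,|\chi-1|\le k^{C\delta-1/2}$. Averaging over $\beta$ and using Step 2 completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:rate}}

Multiplying $f$ by a constant times $e^\alpha$ preserves Assumption~\ref{as:prior}. Under either posterior, $\log K_{n+m}/\log m\to\max(\alpha,0)$ almost surely as $m\to\infty$, by the law of large numbers for Poisson variables. Since $\hat\alpha>0$, the event $E=\{\alpha>\hat\alpha\}$ is therefore determined by the curve. Put $X=e^{\alpha-\hat\alpha}\le e$, and let $\E_n$ denote expectation under $P_n$. The posterior $P_n'$ under $\Pi'$ satisfies
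\[
P_n'(E)-P_n(E)=\frac{P_n(E^c)\,\E_n(X-1;E)+P_n(E)\,\E_n(1-X;E^c)}{\E_nX}\ge\frac{s_n}e\,P_n(E^c)\,P_n(\alpha>\hat\alpha+s_n).
\]
By Theorem~\ref{thm:main} and Lemma~\ref{lem:ref}, the last two probabilities tend to $1/2$ and $\Phi(-1)$. Finally $s_n=(kI)^{-1/2}$.\qed

\subsection{Proof of Proposition~\ref{prop:finite}}

Almost surely, $k$ is eventually constant and each $m_\ell/n$ has a limit in $(0,1)$. Up to a factor depending only on the data, $e^{\Ln(\alpha)}$ equals
\[
B^*(\alpha)=G_\alpha(n)^{-k}\prod_{\ell=1}^k\Big\{n^\alpha\prod_{i=1}^{m_\ell-1}(1-\alpha/i)\Big\}.
\]
We have $B^*\le CG_\alpha(n)^{-k}\le C'$ for bounded $\alpha<1$, and $B^*\ge c$ on compact subsets of $(-\infty,0)$. Thus $\limsup_nQ_n(\alpha>-\eta)\le C\eta^k$ for $0<\eta<1$. Given $\alpha\le-\eta$, the expected total number of future features under $Q_n$ is $kn^\alpha/(1-n^\alpha)$, which tends to zero uniformly. This settles the claim for $Q_n$.

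Let $K_\infty=\lim_nK_n$. Given the hyperparameters, \eqref{eq:gcr} depends on the data only through $k$. So the posterior odds of a further feature are
\[
\frac{\int\P(K_n=k,\,K_\infty>k)\,B^*U\kappa^{-k}\D\Pi}{\int\P(K_n=K_\infty=k)\,B^*U\kappa^{-k}\D\Pi}.
\]
The bounds (b)--(d) of Lemma~\ref{lem:lik} hold here with the same proofs. Hence $B^*U\kappa^{-k}$ is uniformly bounded, and it has a positive lower limit for each $\alpha<0$. In every model $\P(K_n=k,K_\infty>k)\to0$, so the numerator tends to zero. The prior charges Poisson mixtures of \textsc{bb}s, for which $\P(K_\infty=k)>0$. By Fatou's lemma, the denominator is bounded away from zero.\qed

\subsection{Proof of Corollary~\ref{cor:general}}

We use two known results. A Poisson process with intensity $h\mu$ is absolutely continuous with respect to one with intensity $\mu$ if $\int(\sqrt h-1)^2\D\mu<\infty$ (Takahashi, 1990). If $\P'\ll\P$ are laws of a sequence of discrete variables, then their conditional laws of the future given the first $n$ variables merge in total variation, $\P'$-almost surely (Blackwell and Dubins, 1962).

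Let $\Pi$ be a prior on \textsc{ibp}s with $\alpha\in(0,1)$ that satisfies Assumption~\ref{as:prior} at every point of $(0,1)$. Let $\P_\Pi$ be the resulting law of the sequence of feature allocations. Theorem~\ref{thm:main}, applied given the parameters, yields $\tv(P_n,Q_n)\to0$ in $\P_\Pi$-probability. Convergence in probability passes to absolutely continuous laws. By the Blackwell--Dubins theorem,
\begin{equation}\label{eq:merge}
\begin{gathered}
\text{if }\P'\ll\P_\Pi\text{, the }\P'\text{-predictive law of the curve and its law under }Q_n\\
\text{merge in total variation, in }\P'\text{-probability.}
\end{gathered}
\end{equation}
Now take $\alpha$ uniform, $\beta=1$ and $\gamma$ exponential. For $\beta=1$, the intensity \eqref{eq:levy} is $\gamma(1-\alpha)q^{-1-\alpha}\D q$. A $\P_\Pi$-null event is thus null under the intensity $cq^{-1-\alpha}\D q$ for Lebesgue almost every $(\alpha,c)$. For such $(\alpha,c)$, it is also null under $ch(q)q^{-1-\alpha}\D q$ for every admissible $h$. So the law $\P'$ of the model in the statement satisfies $\P'\ll\P_\Pi$, and \eqref{eq:merge} applies.\qed

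\section{Proofs of Section~\ref{sec:int}}\label{app:int}

\subsection{Proof of Theorem~\ref{thm:cover}}

We construct an increasing function $T_n$ such that $T_n(K_m^{(n)})$ is asymptotically normal both under $Q_n$ and under the population. Let $\bar k=\E K_n$. Since $\mathrm{Var}\,K_n\le\bar k$, we may add $k/\bar k\to1$ to the limits of Lemma~\ref{lem:data}. Define
\[
\psi(\alpha)=\log\frac{(n+m)^\alpha-n^\alpha}{n^\alpha-1}=\log\int_0^te^{\alpha u}\D u-\log\int_0^Le^{-\alpha u}\D u,\qquad\tau_n^2=\frac{1+e^{-\psi(\alpha_0)}}k.
\]
The function $\psi$ is an increasing bijection of $\mathbb R$. For a pair $(\alpha,y)$, put
\[
\xi_1=\frac{\log(y/k)-\psi(\alpha)}{\tau_n},\qquad\xi_2=\frac{\alpha-\hat\alpha}{s_n}.
\]
We start with the sampling distribution of these two errors.

\begin{lemma}\label{lem:clt}
Under Assumption~\ref{as:pop}, take $\alpha=\alpha_0$ and $y=K_m^{(n)}$. For a Poisson population, $(\xi_1,\xi_2)$ converges in law to $N(0,\mathrm{Id})$. For a fixed population, every subsequence has a further subsequence along which it converges to some $N(0,\Sigma)$ with $\Sigma\preceq\mathrm{Id}$.
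\end{lemma}

\begin{proof}
Let $\bar\tau$ and $\bar s$ be $\tau_n$ and $s_n$ with $\bar k$ in place of $k$, and let $R=e^{\psi(\alpha_0)}$. The condition on the horizon gives $R\bar k\to\infty$, so $\bar\tau\to0$. The first-moment formulas \eqref{eq:mean}--\eqref{eq:unif} hold for both kinds of population. We first show that
\begin{equation}\label{eq:bias}
\E K_m^{(n)}=R\bar k\{1+o(\bar\tau)\},\qquad
\E\Ln'(\alpha_0)=e_n(\alpha_0)\bar k-\sum_{r=2}^n\frac{\E\bar K_{n,r}}{r-1-\alpha_0}=o(1/\bar s).
\end{equation}

\noindent\textbf{Case $\alpha_0>0$.} Put $S=c_0\Gamma(1-\alpha_0)$. For every $\eta>0$, \eqref{eq:mean} gives
\begin{equation}\label{eq:second}
\Big|\E\bar K_{n,r}-\frac{S\,n!}{\Gamma(n+1-\alpha_0)}\bar p_{\alpha_0}(r)\Big|\le\eta(n/r)^{\alpha_0/2}+C_\eta,\qquad r\le n.
\end{equation}
Hence $\bar k=Sn^{\alpha_0}\{1+o(n^{-\alpha_0/2})\}$. By exchangeability,
\[
\E Y_i=\E K_{i,1}/i=S\{i^{\alpha_0}-(i-1)^{\alpha_0}\}\{1+o(i^{-\alpha_0/2})\}.
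\]
Summing over $n<i\le n+m$ gives the first relation in \eqref{eq:bias}, because $\bar\tau\ge\bar k^{-1/2}$. In the second relation, the main terms of \eqref{eq:second} cancel up to $O(L)$ by \eqref{eq:score}. The error terms contribute at most $C\eta n^{\alpha_0/2}+CC_\eta L$. As $\eta$ is arbitrary, the total is $o(n^{\alpha_0/2})=o(1/\bar s)$.

\noindent\textbf{Case $\alpha_0=0$.} Now $\E\bar K_{n,r}=c_0\log(n/r)+O(1)$ uniformly in $r\le n$. So $\bar k=c_0L+O(1)$ and $\E K_m^{(n)}=c_0t+O(1)$, while $R=t/L$. The relative error in the first relation is $O(1/t+1/L)=O(\bar\tau^2)$. In the second, both terms equal $c_0L^2/2+O(L)$, and $1/\bar s$ has order $L^{3/2}$. This proves \eqref{eq:bias}.

\smallskip
Put $\sigma(r)=e_n(\alpha_0)-\sum_{i=1}^{r-1}(i-\alpha_0)^{-1}$ for $r\ge1$, and $\sigma(0)=0$. Let $N_j$ indicate that feature $j$ first appears among individuals $n+1,\dots,n+m$. Define
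\[
X_j=\Big(\frac{N_j/R-\mathbf 1\{M_j\ge1\}}{\bar k\bar\tau},\ -\bar s\,\sigma(M_j)\Big),\qquad
\sum_jX_j=\Big(\frac{K_m^{(n)}/R-k}{\bar k\bar\tau},\ -\bar s\,\Ln'(\alpha_0)\Big).
\]
By \eqref{eq:bias}, $\E\sum_jX_j\to0$, and
\[
\E\sum_jX_{j1}^2=\frac{\E K_m^{(n)}/R^2+\bar k}{\bar k^2\bar\tau^2}\to1,\qquad\E\sum_jX_{j1}X_{j2}=\frac{\bar s\,\E\Ln'(\alpha_0)}{\bar k\bar\tau}\to0.
\]
Give $r$ the law $\E K_{n,r}/\bar k$. If $\alpha_0>0$, then by \eqref{eq:sib} the variable $d_n\sigma(r)$ converges with all its moments to the Sibuya score. If $\alpha_0=0$, then by \eqref{eq:unif} it converges with all its moments to a uniform variable on $(-1/2,1/2)$. In both cases the limiting second moment is $I$. So $\E\sum_jX_{j2}^2\to1$ and $\E\sum_jX_{j2}^4=O(1/\bar k)$. Also $|X_{j1}|\le\bar\tau$. Altogether,
\[
\E\sum_jX_jX_j^\top\to\mathrm{Id},\qquad\E\sum_j|X_j|^4\to0.
\]
For a Poisson population, the characteristic function of $\sum_jX_j$ is $\exp\{\E\sum_j(e^{\mathrm iu\cdot X_j}-1)\}$, which tends to $e^{-|u|^2/2}$. For a fixed population, the $X_j$ are independent and the covariance of their sum is at most $\E\sum_jX_jX_j^\top$. Lyapunov's theorem applies along any subsequence on which this covariance converges.

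It remains to note that $(\xi_1,\xi_2)=\sum_jX_j+o_\P(1)$. For the first coordinate, $\tau_n\xi_1=\log\{1+(\bar k\bar\tau/k)\sum_jX_{j1}\}$. For the second, $\Ln'(\hat\alpha)=0$ and Lemma~\ref{lem:ref} give $\hat\alpha-\alpha_0=s_n^2\Ln'(\alpha_0)\{1+o_\P(1)\}$.
\end{proof}

We now construct $T_n$. When $\alpha_0=0$, we pass to a subsequence on which $t/L$ is either bounded or tends to infinity, and call the latter the \emph{far case}. For any $\alpha=\alpha_0+o(d_n)$, the two expressions for $\psi$ give
\[
\begin{array}{lll}
1+e^{-\psi(\alpha)}\sim(1-e^{-\alpha_0t})^{-1},&\psi'(\alpha)\sim t/(1-e^{-\alpha_0t}),&\text{if }\alpha_0>0,\\[2pt]
1+e^{-\psi(\alpha)}\sim(L+t)/t,&\psi'(\alpha)\sim(L+t)/2,&\text{if }\alpha_0=0,\ t=O(L),\\[2pt]
1+e^{-\psi(\alpha)}\to1,&\psi'(\alpha)/L\to\infty,&\text{in the far case.}
\end{array}
\]
The first line is uniform in $t$ because $(1-e^{-\alpha t})/(1-e^{-\alpha_0t})$ lies between $1$ and $\alpha/\alpha_0$. The third follows from the second because $\psi$ and $\psi'$ increase with $t$. Outside the far case, it follows that $\psi'(\alpha)^2s_n^2/\tau_n^2\sim1/\omega-1$, with $\omega$ as in \eqref{eq:omega}. In the far case, $\psi'(\alpha)s_n/\tau_n\to\infty$ and $\omega\to0$. Define
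\[
T_n(y)=\frac{\psi^{-1}\{\log(y/k)\}-\hat\alpha}{s_n}\ \text{ in the far case},\qquad
T_n(y)=\sqrt\omega\,\frac{\log(y/k)-\psi(\hat\alpha)}{\tau_n}\ \text{ otherwise},
\]
with $T_n(0)=-\infty$. By the mean value theorem, uniformly over pairs $(\alpha,y)$ for which $(\xi_1,\xi_2)$ is bounded,
\begin{equation}\label{eq:pivot}
T_n(y)=\sqrt\omega\,\xi_1+\sqrt{1-\omega}\,\xi_2+o(1).
\end{equation}

Take $(\alpha,y)=(\alpha,K_m^{(n)})$ distributed according to $Q_n$. Then $\xi_2$ is asymptotically standard normal by Lemma~\ref{lem:ref}. Given $\alpha$ with $\xi_2$ bounded, $K_m^{(n)}$ is negative binomial with shape $k\to\infty$ and mean $ke^{\psi(\alpha)}\to\infty$. It is therefore asymptotically normal, with squared coefficient of variation $(1+e^{-\psi(\alpha)})/k\sim\tau_n^2\to0$. So $(\xi_1,\xi_2)\to N(0,\mathrm{Id})$, and
\begin{equation}\label{eq:postT}
T_n(K_m^{(n)})\to N(0,1)\quad\text{in law under }Q_n.
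\end{equation}
By Theorem~\ref{thm:main}, the same holds under $P_n$. As $T_n$ is strictly increasing, $T_n(y_\pm)\to\pm z$ in probability.

Next take $\alpha=\alpha_0$ and let $y$ be the count $K_m^{(n)}$ generated by the population. By Lemma~\ref{lem:clt} and \eqref{eq:pivot}, $T_n(K_m^{(n)})$ is asymptotically standard normal for a Poisson population. For a fixed population it is tight, and its limit points are centered normal laws with variance at most one. This proves (i) and (ii).

For (iii), take the Poisson population with $\bar\rho(x)=(x^{-\alpha_0}-1)+(x^{-\alpha_0/2}-1)$, and let $m/n\to\infty$, so that $\omega\to0$. The first relation in \eqref{eq:bias} now holds with $O(\bar\tau)$. By linearity in $\bar\rho$,
\[
n^{-\alpha_0/2}\,\E\Ln'(\alpha_0)\to\Gamma(1-\alpha_0/2)\Big\{\frac1{\alpha_0}-\sum_{r\ge2}\frac{\bar p_{\alpha_0/2}(r)}{r-1-\alpha_0}\Big\}.
\]
This limit is negative by \eqref{eq:score}, since $\bar p_{\alpha_0/2}(r)>\bar p_{\alpha_0}(r)$ for $r\ge2$. The limits of the second and fourth moments in Lemma~\ref{lem:clt} are unchanged. So $\xi_1=O_\P(1)$, and $T_n(K_m^{(n)})=\xi_2+o_\P(1)$ converges to a normal law with unit variance and nonzero mean. The limiting coverage is then strictly below $1-\varepsilon$.\qed

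\subsection{Proof of Theorem~\ref{thm:plug}}

An interval of length $2x$ has standard normal probability at most $2\Phi(x)-1$. By \eqref{eq:postT}, it suffices to bound the length of $T_n(\mathcal C_n)$, or of its intersection with an arbitrary bounded interval. In case (ii), $T_n$ is affine in $\log y$, so this length is at most $2\lambda z+o(1)$.

In case (i), we may pass to a subsequence on which $Q_n(K_m^{(n)}\in\mathcal C_n)$ is bounded away from zero. Under $Q_n$, we have $K_m^{(n)}\to\infty$ and $(1/k+1/K_m^{(n)})/\tau_n^2\to1$ in probability. So $\mathcal C_n$ contains points $y_n\to\infty$ with $1/k+1/y_n\sim\tau_n^2$. By Markov's inequality, the mean $\mu_n$ of the plug-in law diverges. That law is Poisson, or negative binomial with shape at least $k$. It is therefore asymptotically normal, with squared coefficient of variation at most $1/k+1/\mu_n\to0$. Hence $y_n/\mu_n\to1$, and $\mathcal C_n$ has length at most $\{2z+o(1)\}\tau_n$ on the logarithmic scale. Outside the far case, $T_n(\mathcal C_n)$ has length at most $2z\sqrt\omega+o(1)$. In the far case, its intersection with any bounded interval has length $o(1)$, because $\psi's_n/\tau_n\to\infty$. This proves the first assertion.

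Suppose now that \eqref{eq:freq} fails on a set $E$ of positive Lebesgue measure. Let $\Pi$ make $\alpha$ uniform on $(0,1)$ and $\beta,\gamma$ exponential, independently, and put $\Pi'=\Pi(\cdot\mid E)$. Since $\liminf m/n>0$, Assumption~\ref{as:pop} holds at every parameter value. Apply \eqref{eq:merge} to $\P_{\Pi'}\ll\P_\Pi$, and then the first assertion with bounded convergence:
\[
\int\P_{\alpha_0,\beta,\gamma}(K_m^{(n)}\in\mathcal C_n)\D\Pi'=\E_{\Pi'}Q_n(K_m^{(n)}\in\mathcal C_n)+o(1)\le\int u_n\D\Pi'+o(1).
\]
By Fatou's lemma, the difference of the two integrals has a positive lower limit. This is a contradiction.\qed

\subsection{Proof of Corollary~\ref{cor:div}}

(i) Under $Q_n$, on the event $\alpha>0$, we have $S=\Lambda/(n^\alpha-1)$ almost surely. Hence, for $\alpha=\alpha_0+o(1)$,
\[
\log S-\log\hat S=\log(\Lambda/k)-L(\alpha-\hat\alpha)\{1+o(1)\}.
\]
The first term has order $k^{-1/2}=o(Ls_n)$. Lemma~\ref{lem:ref} and Theorem~\ref{thm:main} give the posterior limit. The same identity holds for the true $S$, with $\alpha=\alpha_0$ and $\Lambda=S(n^{\alpha_0}-1)$. Then $\log(\Lambda/k)=O_\P(k^{-1/2})$ by \eqref{eq:second} and $\mathrm{Var}\,K_n\le\bar k$. Lemma~\ref{lem:clt} gives the sampling limit.

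(ii) Under the posterior, the richness is finite exactly when $\alpha<0$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:ref}, this event has probability $\Phi(-\hat\alpha/s_n)+o_\P(1)$. By Lemma~\ref{lem:clt}, $-\hat\alpha/s_n$ is asymptotically standard normal, so the limit is uniform.\qed

\end{document}
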